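\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{List Decodable Regression for Every Known Smooth Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

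\begin{document}
\maketitle

\begin{abstract}
In list-decodable linear regression, a $\beta$-fraction of the examples have covariates from a distribution $\cD$ and labels close to a linear function, and an adversary writes the rest. Raghavendra and Yau solved this problem in polynomial time when $\cD$ is known and its concentration and anticoncentration have sum-of-squares certificates. We show that if $\cD$ can be sampled, then neither certificate is needed, and $\cD$ need not have a single finite moment.
\begin{itemize}
\item \emph{Smoothed distributions.} Let $\cD$ be an arbitrary distribution on $\R^d$ convolved with $N(0,\tau^2I)$. For bounded or independent label noise of size $\sigma$, we find a list of $O(1/\beta)$ vectors with error $O(\sigma/(\beta\tau))$. The algorithm uses $d^{O(1/\beta)}$ examples and, up to logarithmic factors, time $(d/\beta)^{O(1/\beta)}$.
\item \emph{Arbitrary densities.} For noiseless labels and any $\cD$ with a density, a list of $\lfloor1/\beta\rfloor$ vectors achieves any desired accuracy.
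\end{itemize}
If noisy random XOR is hard, our main theorem fails without access to $\cD$.
\end{abstract}

\section{Introduction}

Suppose that only a $\beta$-fraction of the labelled examples $\{(X_i,y_i)\}_{i\in[N]}$ follow a linear function $\hat\ell(X)=\langle\hat\ell,X\rangle$. For $\beta\le1/2$ the data do not determine $\hat\ell$. The list-decodable model \cite{BBV08,CSV17} asks instead for a short list that contains an approximation to it.

The first efficient algorithms are due to Raghavendra and Yau \cite{RY20} and to Karmalkar, Klivans and Kothari \cite{KKK19}. The main theorem of \cite{RY20} takes the distribution $\cD$ of the inlier covariates as known. From $N=d^{O(1/\beta^4)}$ examples it produces a list of size $O((\norm{\hat\ell}/\sigma)^{\log1/\beta})$ with error $O(\sigma/\beta^{3/2})$, spending time $d^{O(1/\beta^8)}$ per list element. It requires sum-of-squares (SoS) proofs that $\cD$ has bounded fourth moments and is anticoncentrated.

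The second requirement is restrictive. The usual certificate bounds the indicator of a short interval by a polynomial with small mean, and constructing that polynomial uses light tails. This work removes both requirements, along with every assumption on the tails.

\paragraph{Our Results.}
We use the following model, with $d\ge2$ and $\beta\in(0,1/2]$.

\begin{model}\label{model}
The input is $\{(X_i,y_i)\}_{i\in[N]}$. An unknown set $S$ of at least $\beta N$ \emph{inliers} has covariates drawn i.i.d.\ from $\cD$, and
\[ |y_i-\hat\ell(X_i)|\le\sigma\quad(i\in S),\qquad \norm{\hat\ell}\le\rho_0 . \]
An adversary who sees these covariates chooses the noise, the covariates and labels of all other examples, and the order. The algorithm knows the numerical parameters and may draw independent \emph{unlabelled} samples from $\cD$.
\end{model}

\begin{definition}
A distribution $\cD$ is \emph{$(\tau,\theta)$-smooth} if it is within total variation distance $\theta$ of the law of $z+\tau g$. Here $g\sim N(0,I)$, and $z$ is any random vector independent of $g$.
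\end{definition}

The algorithm has no access to $z$. An arbitrary data set with Gaussian perturbations is smooth, as is any mixture of Gaussians with covariances $\succeq\tau^2I$. The multivariate Cauchy distribution is $(1,1/2)$-smooth.

\begin{theorem}\label{thm:main}
There are a constant $C$ and an algorithm with the following guarantee. Let $\cD$ be $(\tau,\theta)$-smooth with $\theta\le1/2$, let $\eps\in(0,1]$, and let $\beta N\ge d^{C/\beta}/\eps^2$ in Model~\ref{model}. With probability at least $0.99$ the algorithm outputs a list $\cL$ such that
\[ |\cL|\le\frac{1+\eps}{(1-\theta)\beta},\qquad \min_{\ell\in\cL}\norm{\ell-\hat\ell}\le\frac{C\sigma}{\eps^2\beta\tau}. \]
Its running time is $\poly(N,\lambda)\,(d/\beta)^{O(1/\beta)}$, where $\lambda=\log(2+\rho_0\tau/\sigma+\max_i\norm{X_i}/\tau)$.
\end{theorem}

\begin{corollary}[Random noise]\label{cor:noise}
Suppose instead that the inliers are i.i.d.\ pairs with $\Pr[\,|y-\hat\ell(X)|\le\sigma\mid X]\ge1/2$ almost surely. With sample and time bounds of the same form, one finds with probability $0.98$ a list of size $O(1/\beta)$ with error $O(\sigma/(\beta\tau))$.
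\end{corollary}

\begin{corollary}[Any density]\label{cor:density}
Let $\cD$ have a density and let the inlier labels be exact. There is $\tau=\tau(\cD,\beta)>0$ such that, given $\tau$ and any $\eta>0$, one finds with probability $0.99$ a list of at most $\lfloor1/\beta\rfloor$ vectors with error $\eta$. The number of labelled examples needed is $C_\beta d^{O(1/\beta)}$, independently of $\cD$. The running time depends on $1/\eta$ and $1/\tau$ polylogarithmically.
\end{corollary}

For $\cD=N(0,I)$ with Gaussian noise, every list of size $\poly(1/\beta)$ has error $\Omega(\sigma/(\beta\sqrt{\log(1/\beta)}))$ in high dimension \cite{DKPPS21}. So the error in Corollary~\ref{cor:noise} is optimal up to a factor $\sqrt{\log(1/\beta)}$. Access to $\cD$ is also necessary, under a standard assumption.

\begin{theorem}\label{thm:hard}
Assume that noisy random XOR is hard (Hypothesis~\ref{hyp}). Take $\beta=1/2$, $\sigma=2$ and $(1,1/20)$-smooth distributions, and remove the unlabelled samples from Model~\ref{model}. For no constant $C$ is there an algorithm that uses time and sample size $d^C$ and outputs, with probability $0.9$, a list of size $d/4$ with error $C$. This holds on instances with $\lambda=O(\log d)$, and even if the algorithm can sample some distribution within total variation distance $1/20$ of $\cD$.
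\end{theorem}

Two of our hypotheses are not implied by those of \cite{RY20}. First, we know $\cD$ through samples, whereas their program knows it through its low moments. Second, they allow arbitrary noise with bounded second and fourth empirical moments. We allow arbitrary bounded noise and heavy-tailed random noise, but not an adversary who gives large errors to a few chosen inliers.

\paragraph{Related Work.}

\paragraph{List Decodable Regression.}
For Gaussians and unit $\hat\ell$, the algorithm of \cite{KKK19} gives a list of size $O(1/\beta)$ with error $O(\sigma/\beta)+\eta$ in time $(d/\beta\eta)^{O(1/(\beta\eta)^8)}$. Bakshi and Kothari \cite{BK21} bring the exponent down to $\tilde O(1/\beta^4)$ for noiseless labels and constant accuracy. Ivkov and Kothari \cite{IK22} make the dependence on the accuracy polylogarithmic. Diakonikolas, Kane, Pensia, Pittas and Stewart \cite{DKPPS21} prove a statistical query lower bound of $d^{\Omega(1/\sqrt\beta)}$ for $N(0,I)$.

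The closest work in terms of distributions is by Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan \cite{BKRTV24}. They certify anticoncentration, and solve the regression problem, in quasi-polynomial time for a light-tailed class that includes $L_p$ balls and anticoncentrated bounded product distributions. These algorithms need no sampler, but all of them rest on certified anticoncentration.

\paragraph{Smoothing and Trusted Data.}
Bhaskara, Chen, Perreault and Vijayaraghavan \cite{BCPV19} give a smoothed analysis of robust subspace recovery in which the outliers are perturbed too. Ours are not. The semi-verified model \cite{CSV17} supplies a few trusted examples. Our trusted samples have no labels, so they carry no information about $\hat\ell$.

\paragraph{Borrowed Tools.}
We take from \cite{RY20} the outer loop that halves a radius. Reweighting pseudoexpectations by polynomials is from \cite{BKS17}, and reducing a list by comparing its members appears in \cite{DKS18}. Quadrature, Christoffel functions and Vandermonde weights are classical \cite{Sze39}. Lemma~\ref{lem:complex} is a complex version of the rotation argument that Kane \cite{Kan11} used for polynomial threshold functions. Theorem~\ref{thm:hard} uses Daniely's low-degree encoding of XOR \cite{Dan16}.

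\section{Preliminaries}

Running times count exact operations on real numbers, including finding the real roots of a univariate polynomial, and hence diagonalizing a symmetric matrix. We do not analyze bit complexity. We write $B(c,\rho)$ for a closed Euclidean ball and $\cP_k$ for the polynomials of degree at most $k$ in $\ell\in\R^d$. We use freely that a nonnegative univariate polynomial is a sum of squares.

\subsection{Pseudoexpectations and Quadrature}

\begin{definition}
A \emph{pseudoexpectation of order $n$ on $B(c,\rho)$} is a linear functional $\pE$ on $\cP_{2n+2}$ such that $\pE1=1$, $\pE q^2>0$ for nonzero $q\in\cP_{n+1}$, and $\pE[q^2\norm{\ell-c}^2]\le\rho^2\,\pE q^2$ for $q\in\cP_n$.
\end{definition}

Give $\cP_n$ the inner product $\langle f,h\rangle=\pE[fh]$. For $x\in\R^d$, define a self-adjoint operator $J_x$ on $\cP_n$ by $\langle J_xf,h\rangle=\pE[\ell(x)fh]$. Fix an orthonormal eigenbasis $\{e_\alpha\}$ with eigenvalues $t_\alpha$. Write $[f]_\alpha=\langle f,e_\alpha\rangle$, applied entrywise to vectors and matrices of polynomials.

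Since $J_xf=\ell(x)f$ whenever $\deg f<n$,
\begin{equation}\label{q1}
[\ell(x)^jf]_\alpha=t_\alpha^j[f]_\alpha\qquad\text{if }j+\deg f\le n .
\end{equation}
Let $v$ be a vector of affine polynomials. Parseval's identity for $\ell(x)^iv$ and $\ell(x)^jv$, with $i,j\le n-1$, gives
\begin{equation}\label{q2}
\pE\big[f(\ell(x))\norm v^2\big]=\sum_\alpha f(t_\alpha)\norm{[v]_\alpha}^2\qquad\text{for univariate $f$ of degree at most }2n-2 .
\end{equation}

\subsection{Cutting Planes}

Put $r_0=\sigma/(400\tau+\max_i\norm{X_i})$ and $B^*=B(\hat\ell,r_0)$. Then
\begin{equation}\label{resid}
|y_i-\ell(X_i)|\le2\sigma\qquad\text{for all }\ell\in B^*,\ i\in S .
\end{equation}
A polynomial is \emph{valid} if it is nonnegative on $B^*$. A list \emph{$\rho$-covers} if $B^*\subseteq B(c,\rho)$ for one of its members $c$.

We use the ellipsoid method through the following interface. A \emph{session} of order $n$ on $B(c,\rho)$ proposes a pseudoexpectation $\pE$ of order $n$ on that ball. We answer with a nonzero $P\in\cP_{2n+2}$ such that $\pE P\le0$. The session then makes a new proposal or \emph{closes}.

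\begin{lemma}\label{lem:session}
For $r_0\le\rho\le\rho_0+\sigma/\tau$, a session can be implemented so that it accepts at most $d^{O(n)}\lambda$ answers and runs in total time $d^{O(n)}\lambda$. If $B^*\subseteq B(c,\rho)$ and all answers are valid, it does not close.
\end{lemma}

\subsection{Organization}

Section~\ref{sec:overview} presents the main lemmas and two subroutines, and Section~\ref{sec:contract} derives Theorem~\ref{thm:main} from them. Sections~\ref{sec:cut} to~\ref{sec:round} prove the lemmas. Appendix~\ref{app:std} contains two standard arguments, and Appendix~\ref{app:hard} proves Theorem~\ref{thm:hard}.

\section{Technique Overview: Repelling Copies}\label{sec:overview}

Consider first exact labels and $n$ distinct solutions $\ell_1,\dots,\ell_n$. Each explains a $\beta$-fraction of the data, with covariates that look like $\cD$. At a typical $x\sim\cD$ the values $\ell_a(x)$ are distinct, and at such an $x$ only one solution can match the label. Hence $n\beta\le1$.

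To run this count on pseudoexpectations, we do not try to certify that the values are distinct. We force them apart. At each $x$ we reweight by the Vandermonde polynomial $\prod_{a<b}(\ell_a(x)-\ell_b(x))^2$, and we normalize separately for each $x$. This has degree only $2n-2$ in each copy, and the normalization removes the scale of $x$. The price is that the resulting constraints involve rational functions of $x$ that depend on the pseudoexpectations. We generate them as needed from unlabelled samples.

For noisy labels we soften the weight. Let $s=4\sigma$ and $t_{ab}=t_a-t_b$, and define the polynomials
\[ R(t)=\prod_{a<b}(t_{ab}^2+s^2),\qquad R_a(t)=R(t)\prod_{b\ne a}\frac{t_{ab}^2}{t_{ab}^2+s^2}. \]

\begin{definition}
A \emph{configuration} consists of $n\ge2$ pseudoexpectations $\pE_1,\dots,\pE_n$ of order $n$, and vectors $\xi_1,\dots,\xi_n$ of affine polynomials, each with first entry $1$. For univariate $f$ let $\nu_{a,x}(f)=\pE_a[\norm{\xi_a}^2f(\ell(x))]$. Let $\nu_x=\bigotimes_a\nu_{a,x}$, and set
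\[ Z(x)=\nu_x(R),\qquad \Gamma(x)=\sum_a\frac{\nu_x(R_a)}{Z(x)} . \]
\end{definition}

By \eqref{q2}, each $\nu_{a,x}$ agrees with a positive measure up to degree $2n-2$. So $Z>0$, and each summand of $\Gamma$ lies in $[0,1]$. One can think of $\Gamma(x)$ as the number of copies whose prediction at $x$ is far from all the others.

Fix $\kappa=1/200$ and $n_0=\lceil80/(\kappa^2\beta)\rceil$. All our configurations have $n\le n_0$. The algorithm begins by drawing a set $U$ of $N$ unlabelled samples. Section~\ref{sec:cut} defines an event of probability at least $0.995$ on which we call the samples \emph{regular}. We assume regularity in the rest of this section.

\begin{lemma}[Separation]\label{lem:cut}
There is a procedure \textsc{Cut} that takes a configuration and runs in time $\poly(N)(dn)^{O(n)}$. It either fails, or returns an index $a$ and a valid $P\in\cP_{2n}$ with $\pE_aP<0$. It does not fail if $\beta\,\E_{x\sim\cD}\Gamma(x)>1+\eps/2$.
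\end{lemma}

This lemma holds for every $\cD$. Smoothness is used only to show that $\Gamma$ is large when the copies are far apart as vectors.

To express that, fix $x$ and choose one quadrature index $\alpha_a$ for each copy. Write $t_a=t_{\alpha_a}$ and $m_a=[\xi_a]_{\alpha_a}$. By \eqref{q2},
\[ p_x(\alpha)=\frac{R(t)\prod_a\norm{m_a}^2}{Z(x)} \]
is a probability distribution on tuples $\alpha=(\alpha_1,\dots,\alpha_n)$. Give copy $a$ its own indeterminate $\ell_a$, and put $\ell_{ab}=\ell_a-\ell_b$. Extend the bracket to polynomials in several copies by using the product basis. When $p_x(\alpha)>0$, define a real matrix $V_{ab}$ and a number $\Delta_{ab}$ by
\[ V_{ab}\,y=\frac{[\ell_{ab}(y)\;\xi_a(\ell_a)\otimes\xi_b(\ell_b)]_{\alpha_a,\alpha_b}}{\norm{m_a}\norm{m_b}},\qquad \Delta_{ab}=\norm{V_{ab}}_F . \]
The number $\Delta_{ab}$ plays the role of $\norm{\ell_a-\ell_b}$. The set of \emph{isolated} copies is
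\[ A_r=\{a:\Delta_{ab}\ge r\text{ for all }b\ne a\}. \]
These objects appear only in the analysis.

\begin{lemma}[Repulsion]\label{lem:repel}
Let $\gamma\in(0,1]$ and $r\ge10^3n\sigma/(\gamma^2\tau)$. For every configuration there is a measurable function $\err\ge0$ such that, for all $x,z\in\R^d$,
\[ \Gamma(x)\ge\E_{\alpha\sim p_x}|A_r|-\err(x),\qquad \E_g\,\err(z+\tau g)\le\gamma n . \]
\end{lemma}

We apply the two lemmas twice. The first application puts the copies in distant balls, and shortens a list.

\begin{algo}[$\textsc{Prune}(\cL,\rho,\eps')$, for $\eps'\in\{\eps,1\}$]
Set
\[ n=\Big\lfloor\frac{1+\eps'}{(1-\theta)\beta}\Big\rfloor+1,\qquad\gamma=\frac{\eps'}{24},\qquad r=\max\Big\{\frac{5\rho}{\sqrt{\eps'}},\frac{10^3n\sigma}{\gamma^2\tau}\Big\}. \]
Open a session of order $n$ on $B(c,\rho)$ for every $c\in\cL$, and repeat the following.
\begin{enumerate}
\item Among the centers whose sessions are open, choose a maximal set with pairwise distances at least $4r$. If it has fewer than $n$ members, return it.
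\item Otherwise run \textsc{Cut} on the proposals of $n$ of its members, with all $\xi_a=1$. Give the resulting polynomial to the session it refutes.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:prune}
\textsc{Cut} never fails inside \textsc{Prune}. The output has at most $n-1$ members. If $\cL$ $\rho$-covers, then the output $(\rho+4r)$-covers.
\end{lemma}

The second application uses $n$ copies of one pseudoexpectation. If \textsc{Cut} fails, few copies are isolated, and this reveals a subspace of dimension at most $n$. Let $\cQ_x=\{q(\ell(x)):\deg q\le n-1\}$, and let $\Pi_W^\perp$ denote the projection onto $W^\perp$.

\begin{algo}[$\textsc{Expand}(c,\rho)$]
Set $n=n_0$ and $u=(\ell-c)/\rho$. Open a session of order $n$ on $B(c,\rho)$. Until it closes, answer each proposal $\pE$ as follows.
\begin{enumerate}
\item Run \textsc{Cut} on $n$ copies of $\pE$, with all $\xi_a=(1,u)$. If it succeeds, answer with its polynomial.
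\item Otherwise draw a fresh $x\sim\cD$ and form a $\kappa$-net of $\{q\in\cQ_x:\pE q^2=1\}$ in the norm $(\pE q^2)^{1/2}$. For each $q$ in the net, let $W$ be spanned by the top $\min(n,d)$ eigenvectors of $\pE[q^2uu^\top]$. Keep drawing until some pair satisfies $\pE[q^2\norm{\Pi_W^\perp u}^2]\le4\kappa^2$.

Add a $\kappa\rho$-net of $(c+W)\cap B(c,\rho)$ to the output, and answer with $q^2(\norm{\Pi_W^\perp u}^2-4\kappa^2)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:expand}
Let $\rho\ge C_1\sigma/(\beta\tau)$ for a large constant $C_1$. Then \textsc{Expand} runs in expected time $\poly(N,\lambda)(d/\beta)^{O(1/\beta)}$, and its output has size at most $\lambda(d/\beta)^{O(1/\beta)}$. If $B^*\subseteq B(c,\rho)$, the output $(\rho/50)$-covers.
\end{lemma}

\section{Contraction with a Short List}\label{sec:contract}

Alternating the subroutines halves the radius without letting the list grow.

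\begin{algo}[Main algorithm]
Draw $U$. Set $\cL=\{0\}$ and $\rho=\rho_0+\sigma/\tau$. While $\rho\ge C_1\sigma/(\beta\tau)$, update
\[ \cL\leftarrow\textsc{Prune}\Big(\bigcup_{c\in\cL}\textsc{Expand}(c,\rho),\ \rho/50,\ 1\Big),\qquad\rho\leftarrow\rho/2 . \]
Return $\textsc{Prune}(\cL,\rho,\eps)$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the samples are regular. We claim that $\cL$ always $\rho$-covers. This holds initially. In a round, Lemma~\ref{lem:expand} shows that the union $(\rho/50)$-covers. For $C_1$ large, the call to \textsc{Prune} uses $r=\rho/10$. By Lemma~\ref{lem:prune}, its output has size at most $4/\beta$ and covers with radius $\rho/50+4\rho/10<\rho/2$. This proves the claim.

The loop ends after $O(\lambda)$ rounds with $\rho<C_1\sigma/(\beta\tau)$. In the last call $\rho+4r=O(\sigma/(\eps^2\beta\tau))$, so Lemma~\ref{lem:prune} gives the stated list size and error.

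Each step of \textsc{Prune} spends one answer of one session. Lemmas~\ref{lem:session}, \ref{lem:cut} and~\ref{lem:expand} therefore bound the expected running time as stated. Stopping at $200$ times this bound adds at most $0.005$ to the failure probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $\pi(X)\ge1/2$ be the conditional probability in the statement. In the analysis, mark each inlier whose noise is at most $\sigma$ with probability $1/(2\pi(X))$. Every inlier is then marked with probability $1/2$, independently of all covariates. With probability at least $0.99$, at least $\beta N/4$ are marked. Apply Theorem~\ref{thm:main} to the marked set, with $\beta/4$ and $\eps=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Choose small $\eps,\theta>0$, depending only on $\beta$, such that $(1+\eps)/((1-\theta)\beta)<\lfloor1/\beta\rfloor+1$. Translation is continuous in $L^1$, so $\cD*N(0,\tau^2I)\to\cD$ in total variation as $\tau\to0$. Thus $\cD$ is $(\tau,\theta)$-smooth for some $\tau>0$. Apply Theorem~\ref{thm:main} with $\sigma=\eta\eps^2\beta\tau/C$.
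\end{proof}

\section{Valid Inequalities from Unlabelled Samples}\label{sec:cut}

We now prove Lemma~\ref{lem:cut}. Define a univariate polynomial $\psi_{a,x}(t_a)$ by applying $\bigotimes_{b\ne a}\nu_{b,x}$ to $R_a/Z(x)$. It is nonnegative and has degree at most $2n-2$. Moreover
\[ \nu_{a,x}(\psi_{a,x})\le1,\qquad\sum_a\nu_{a,x}(\psi_{a,x})=\Gamma(x). \]

Let $\mathcal F$ consist of the functions $x\mapsto\psi_{a,x}(\ell(x))$ and $x\mapsto\nu_{a,x}(\psi_{a,x})$, over all configurations with $n\le n_0$, all $a$, and all $\ell\in\R^d$. Put $\delta=\eps/(12n_0\dim\cP_{n_0})$. The samples are \emph{regular} if, whenever $f\in\mathcal F$ and $0\le f\le K$, the averages of $f$ over $\{X_i\}_{i\in S}$ and over $U$ are both within $\delta K$ of $\E_\cD f$.

\begin{lemma}\label{lem:vc}
For every $\cD$, if $\beta N\ge d^{C/\beta}/\eps^2$ then the samples are regular with probability at least $0.995$.
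\end{lemma}

The next lemma says that one example can serve only one copy. It holds for outliers as well as inliers.

\begin{lemma}\label{lem:one}
Let $x\ne0$ and let $I$ be a closed interval of length $s$. In time $\poly(n,\log(1/\eps))$ one can compute from the $\nu_{a,x}$ and $\psi_{a,x}$ polynomials $\phi_a\ge0$ of degree at most $2n-2$ such that
\[ \phi_a\ge\psi_{a,x}\text{ on }I,\qquad\sum_a\nu_{a,x}(\phi_a)\le1+\eps/4 . \]
\end{lemma}

\begin{proof}
Drop the subscript $x$. Let $v_a$ be the infimum of $\nu_a(\phi)$ over nonnegative $\phi$ of degree at most $2n-2$ with $\phi\ge\psi_a$ on $I$. We first show that $\sum_av_a\le1$.

The polynomial $\psi_a+1$ satisfies the constraint on $I$ strictly. Lagrange duality therefore gives a positive measure $\omega_a$ on $I$ such that $\omega_a(\psi_a)=v_a$ and $\nu_a-\omega_a$ is nonnegative on nonnegative polynomials of degree at most $2n-2$. By the bipolar theorem, the functional $\nu_a-\omega_a$ is a limit of positive measures $\omega_a'$.

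If $j$ of the points $t_a$ lie in $I$, each of them has $R_a/R\le2^{1-j}$. Since $j2^{1-j}\le1$,
\[ \sum_{a:\,t_a\in I}R_a(t)\le R(t)\qquad\text{for all }t\in\R^n . \]
Integrate against $\bigotimes_b(\omega_b+\omega_b')$. In the $a$-th term on the left, keep only the part $\omega_a$ of the $a$-th factor. Passing to the limit and dividing by $Z$ gives $\sum_a\omega_a(\psi_a)\le1$.

To compute $\phi_a$, let $p(t)$ be the vector of $\nu_a$-orthonormal polynomials of degree less than $n$. It exists because $x\ne0$. Then $v_a$ is the minimum of $\operatorname{tr}M$ over $M\succeq0$ with $p^\top Mp\ge\psi_a$ on $I$. We have $v_a\le1$, and the feasible set is closed under adding positive semidefinite matrices. So the solutions within $\eps/(4n)$ of optimal lie in a ball of radius $2$ and contain a ball of radius $\poly(\eps/n)$. Eigenvalues and univariate root finding provide a separation oracle, and the ellipsoid method finds such a solution.
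\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Apply Lemma~\ref{lem:one} to $X_i$ and $[y_i-2\sigma,y_i+2\sigma]$ to get $\phi_{a,i}$. If $X_i=0$, take $\phi_{a,i}=0$, and note that $\psi_{a,0}(0)=0$.

The functional $\Lambda_a[f]=\pE_a[\norm{\xi_a}^2f]$ defines an inner product on $\cP_{n-1}$. Let $K_a$ be the sum of the squares of an orthonormal basis, so that $\Lambda_a[K_a]=\dim\cP_{n-1}$. By Cauchy--Schwarz, $q(\ell)^2\le K_a(\ell)\Lambda_a[q^2]$ for all $q\in\cP_{n-1}$ and $\ell\in\R^d$. Since $\psi_{a,x}$ is a sum of squares,
\begin{equation}\label{chris}
0\le\psi_{a,x}(\ell(x))\le K_a(\ell)\,\nu_{a,x}(\psi_{a,x})\le K_a(\ell).
\end{equation}
This bound is uniform in $x$, and it takes the place of a tail assumption. Define
\[ P_a(\ell)=\frac1N\sum_{i\in[N]}\phi_{a,i}(\ell(X_i))-\beta\,\E_{x\in U}\,\psi_{a,x}(\ell(x))+2\beta\delta K_a(\ell). \]

Let $\ell\in B^*$. By \eqref{resid} and $\phi_{a,i}\ge0$, the first term is at least $\beta\,\E_{i\in S}\,\psi_{a,X_i}(\ell(X_i))$. By \eqref{chris} and regularity, the averages over $S$ and $U$ differ by at most $2\delta K_a(\ell)$. So $P_a$ is valid, and hence so is $\norm{\xi_a}^2P_a$.

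Regularity also gives $\E_U\Gamma\ge\E_\cD\Gamma-n\delta$. Therefore
\[ \sum_a\Lambda_a[P_a]\le1+\frac\eps4-\beta\,\E_\cD\Gamma+3n\delta\dim\cP_{n-1}\le1+\frac\eps2-\beta\,\E_\cD\Gamma . \]
The procedure returns $\norm{\xi_a}^2P_a$ for any $a$ with $\Lambda_a[P_a]<0$, and fails if there is none. For the running time, expand $R$ and $R_a$ into at most $(2n)^n$ monomials each.
\end{proof}

\section{Repulsion under Smooth Distributions}\label{sec:repel}

To prove Lemma~\ref{lem:repel}, we write $Z(x)$ as the squared norm of a polynomial and move $x$ in a random complex direction. Smoothness limits the average growth of its logarithm. On the other hand, each of a set of disjoint pairs of distant copies with close predictions adds one unit of growth.

Let $\zeta=g'+ig''$, where $g',g''$ are independent standard Gaussian vectors. Its law is invariant under multiplication by unit complex numbers. If $h\not\equiv0$ is a vector-valued polynomial in one complex variable, then $\log\norm h$ is subharmonic. So its average over a circle about $0$ is nondecreasing in the radius, and is at least $\log\norm{h(0)}$.

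\begin{lemma}\label{lem:complex}
Let $F$ be a vector-valued polynomial of degree at most $m$ on $\mathbb C^d$ with $\inf\norm F>0$. For $z\in\R^d$ and $\eta>0$,
\[ \E_{g,\zeta}\log\norm{F(z+\tau g+\eta\zeta)}\le\E_g\log\norm{F(z+\tau g)}+m\eta/\tau . \]
\end{lemma}

\begin{proof}
For independent standard Gaussian vectors $g_1,g_2$, put
\[ x(w)=z+\tau\Big(\frac{w+w^{-1}}2g_1+\frac{w-w^{-1}}{2i}g_2\Big). \]
At $w=e^{\mu+i\varphi}$ this equals
\[ z+\tau\cosh\mu\,(g_1\cos\varphi+g_2\sin\varphi)+i\tau\sinh\mu\,(g_1\sin\varphi-g_2\cos\varphi), \]
which has the law of $z+\tau g+\tau\sinh\mu\,\zeta$. Now $w^{-m}F(x(w))$ is a polynomial in $1/w$. So the average of $\log\norm{F(x(w))}$ over $|w|=e^\mu$ exceeds its average over $|w|=1$ by at most $m\mu$, for $\mu>0$. Take expectations, and choose $\sinh\mu=\eta/\tau$, so that $\mu\le\eta/\tau$.
\end{proof}

Fix a configuration, and set $L^2=8/\gamma$ and $\eta=2(L^2+1)s/r$. Define
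\[ F(x)=\bigotimes_{a<b}\big(\ell_{ab}(x),\,s\big)\otimes\bigotimes_a\xi_a(\ell_a). \]
Each entry has degree at most $n$ in each $\ell_a$. We measure entries in the Hermitian norm given by $\bigotimes_a\pE_a$. Then $F$ is a polynomial in $x$ of degree at most $\binom n2$, and $\norm{F(x)}^2=Z(x)$ for real $x$. One entry is the constant $s^{\binom n2}$, so $\inf\norm F>0$. Put
\[ \Psi(x)=\E_\zeta\log\frac{\norm{F(x+\eta\zeta)}^2}{\norm{F(x)}^2}. \]
For $\alpha$ with $p_x(\alpha)>0$, let $G=G(\alpha)$ be a maximal matching among the pairs $ab$ with $|t_{ab}|\le Ls$ and $\Delta_{ab}\ge r$.

\begin{lemma}\label{lem:match}
$\Psi(x)\ge\E_{\alpha\sim p_x}|G|$ for every $x\in\R^d$.
\end{lemma}

\begin{proof}
Use the quadrature bases at $x$. For $y\in\mathbb C^d$, equation \eqref{q1} gives
\[ F_\alpha(y):=[F(x+y)]_\alpha=\Big[\bigotimes_{a<b}\big(t_{ab}+\ell_{ab}(y),\,s\big)\otimes\bigotimes_a\xi_a\Big]_\alpha . \]
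We have $\norm{F(x+y)}^2=\sum_\alpha\norm{F_\alpha(y)}^2$ and $\norm{F_\alpha(0)}^2=Z(x)p_x(\alpha)$. By concavity of the logarithm,
\[ \Psi(x)\ge\E_{\alpha\sim p_x}\E_\zeta\log\frac{\norm{F_\alpha(\eta\zeta)}^2}{\norm{F_\alpha(0)}^2}. \]
It suffices to show that the inner expectation is at least $|G|$.

Fix $\alpha$ and write $d_{ab}=(t_{ab}^2+s^2)^{1/2}$. Contract the factor $ab$ of $F_\alpha$ with a unit vector as follows.
\begin{itemize}
\item If $ab\notin G$, use $(t_{ab},s)/d_{ab}$. The factor becomes $d_{ab}+t_{ab}\ell_{ab}(y)/d_{ab}$.
\item If $ab\in G$, use $(s,-t_{ab})/d_{ab}$. The factor becomes $s\,\ell_{ab}(y)/d_{ab}$.
\end{itemize}
The result is a polynomial $h(y)$ with $\norm{h(y)}\le\norm{F_\alpha(y)}$ and no terms of degree below $|G|$. Let $h_0$ be its part of degree $|G|$. The edges of $G$ involve disjoint copies, so the bracket factors over them:
\[ \frac{\norm{h_0(y)}^2}{\norm{F_\alpha(0)}^2}=\prod_{ab\in G}\frac{s^2}{d_{ab}^4}\norm{V_{ab}y}^2 . \]
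The polynomial $w\mapsto w^{-|G|}h(w\eta\zeta)$ takes the value $h_0(\eta\zeta)$ at $0$. Averaging over $|w|=1$ and then over $\zeta$ gives $\E\log\norm{h(\eta\zeta)}\ge\E\log\norm{h_0(\eta\zeta)}$.

For a nonzero real matrix $V$, the ratio $\norm{V\zeta}^2/\norm V_F^2$ is a convex combination of $\chi_2^2$ variables. Since $\E\log\chi^2_2=\log2-0.577\ldots>0$, concavity gives $\E\log\norm{V\zeta}^2\ge\log\norm V_F^2$. So each edge of $G$ contributes at least
\[ \log\frac{s^2\eta^2r^2}{(L^2+1)^2s^4}=\log4>1 .\qedhere \]
\end{proof}

\begin{lemma}\label{lem:comb}
For every $\alpha$ with $p_x(\alpha)>0$, we have $\sum_aR_a(t)/R(t)\ge|A_r|-6|G|-4n/L^2$.
\end{lemma}

\begin{proof}
Let $A$ be the set of unmatched members of $A_r$, so that $|A|\ge|A_r|-2|G|$. By maximality of $G$, $|t_{ab}|>Ls$ whenever $a\in A$ and $b\ne a$ is unmatched. In particular, the points $\{t_a\}_{a\in A}$ are $Ls$-separated.

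Put $w_{ab}=s^2/(t_{ab}^2+s^2)$. For an unmatched $b$,
\[ \sum_{a\in A\setminus\{b\}}w_{ab}\le2\sum_{j\ge1}(jL)^{-2}\le4/L^2 . \]
For a matched $b$, the nearest point on each side adds at most $1$, so the sum is at most $2+4/L^2$. Now sum the inequality $R_a/R\ge1-\sum_{b\ne a}w_{ab}$ over $a\in A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repel}]
Set $\err(x)=6\Psi(x)+4n/L^2$, which is nonnegative by Lemma~\ref{lem:match}. By \eqref{q2}, $\Gamma(x)=\E_{p_x}\sum_aR_a/R$. So Lemmas~\ref{lem:match} and~\ref{lem:comb} give the first inequality. Since $\eta\le72\sigma/(\gamma r)$, Lemma~\ref{lem:complex} gives
\[ \E_g\,\err(z+\tau g)\le\frac{6n^2\eta}\tau+\frac{\gamma n}2\le\frac{432n^2\sigma}{\gamma r\tau}+\frac{\gamma n}2\le\gamma n .\qedhere \]
\end{proof}

\section{Rounding}\label{sec:round}

Both remaining proofs use one observation. Under $p_x$, condition on all indices other than $\alpha_a$. Then $\alpha_a$ has probability proportional to $f(t_a)\norm{m_a}^2$, where
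\begin{equation}\label{cond}
f(t)=\prod_{b\ne a}\big((t-t_b)^2+s^2\big).
\end{equation}
The polynomial $f(\ell(x))$, which we also write as $f$, is a nonzero sum of squares of elements of $\cQ_x$.

\subsection{Pruning}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
Consider a call to \textsc{Cut}, with centers $c_1,\dots,c_n$. Fix $x$. Since all $\xi_a=1$, we have $\Delta_{ab}=\norm{h_a-h_b}$, where $h_a=[\ell]_{\alpha_a}/[1]_{\alpha_a}$. By \eqref{cond} and \eqref{q2}, the conditional mean of $\norm{h_a-c_a}^2$ is at most
\[ \frac{\pE_a[f\norm{\ell-c_a}^2]}{\pE_af}\le\rho^2 . \]
Call $a$ \emph{stray} if $\norm{h_a-c_a}>r$. This has probability at most $\rho^2/r^2\le\gamma$.

The points $h_a$ of the non-stray copies are pairwise at least $2r$ apart. So each stray point is at distance less than $r$ from at most one of them. Hence $\E|A_r|\ge(1-2\gamma)n$ for every $x$.

By Lemma~\ref{lem:repel}, the mean of $\Gamma$ under the law of $z+\tau g$ is at least $(1-3\gamma)n$. Since $0\le\Gamma\le n$ and $\theta\le1/2$,
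\[ \beta\,\E_\cD\Gamma\ge\beta n(1-\theta-3\gamma)\ge\beta n(1-\theta)(1-6\gamma)>(1+\eps')(1-\eps'/4)\ge1+\eps/2 . \]
So \textsc{Cut} succeeds. All answers are valid, so a session whose ball contains $B^*$ stays open. By maximality, its center is within $4r$ of the output.
\end{proof}

\subsection{Finding a Subspace}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Fix a proposal $\pE$. Call $x$ \emph{flat} if there are $q\in\cQ_x$ with $\pE q^2=1$ and a subspace $W$ of dimension at most $n$ such that $\pE[q^2\norm{\Pi_W^\perp u}^2]\le\kappa^2$.

By the ball constraint, the seminorm $q\mapsto\pE[q^2\norm{\Pi^\perp_Wu}^2]^{1/2}$ is at most $(\pE q^2)^{1/2}$. For a given $q$, the top eigenvectors give the best $W$. So Step 2 succeeds whenever it draws a flat $x$.

\emph{A point that is not flat has many isolated copies.} Let $x$ be such a point, and put $r=\kappa\rho/2$. Fix $a$ and condition on the other indices. For $b\ne a$ let
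\[ h_b=[u\xi^\top]_{\alpha_b}m_b/\norm{m_b}^2,\qquad W=\operatorname{span}\{h_b:b\ne a\}, \]
where $\xi=(1,u)$. Multiply $V_{ab}$ on the left by the unit vector $(1,0,\dots,0)\otimes m_b/\norm{m_b}$. Since $\ell_{ab}=\rho(u(\ell_a)-u(\ell_b))$, this gives
\[ \Delta_{ab}\ge\rho\,\frac{\norm{[u]_{\alpha_a}-[1]_{\alpha_a}h_b}}{\norm{m_a}}\ge\rho Y,\qquad Y:=\frac{\norm{\Pi_W^\perp[u]_{\alpha_a}}}{\norm{m_a}}\in[0,1]. \]
An index with $m_a=0$ also has $[u]_{\alpha_a}=0$. So \eqref{cond} and \eqref{q2} show that the conditional mean of $Y^2$ equals
\[ \frac{\pE[f\norm{\Pi_W^\perp u}^2]}{\pE[f(1+\norm u^2)]}\ge\frac{\kappa^2}2 . \]
Here the numerator is at least $\kappa^2\,\pE f$ because $x$ is not flat, and the denominator is at most $2\,\pE f$ by the ball constraint. It follows that $Y\ge\kappa/2$ with probability at least $\kappa^2/4$, and in that case $a\in A_r$. Thus $\E|A_r|\ge\kappa^2n/4$.

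\emph{If \textsc{Cut} fails, flat points are common.} Apply Lemma~\ref{lem:repel} with $\gamma=\kappa^2/80$, which is allowed when $C_1$ is large. By Markov's inequality and smoothness,
\[ \Pr_\cD[\err(x)>\kappa^2n/8]\le1/10+\theta\le3/5 . \]
Suppose flat points have probability less than $1/5$. Then $\Gamma(x)\ge\kappa^2n/8$ with probability at least $1/5$. So $\beta\,\E_\cD\Gamma\ge\beta\kappa^2n/40\ge2$, and \textsc{Cut} succeeds.

Hence Step 2 needs at most five draws in expectation. All nets have dimension at most $n$ and can be built from grids of size $n^{O(n)}$. With Lemma~\ref{lem:session}, this gives the bounds on time and output size.

\emph{Covering.} The session eventually closes. If $B^*\subseteq B(c,\rho)$, some answer was therefore not valid, and it must have come from Step 2. For its subspace $W$, some $\ell\in B^*$ has $\norm{\Pi_W^\perp(\ell-c)}<2\kappa\rho$. So a point $c'$ of the output is within $3\kappa\rho$ of $\ell$. Since $2r_0\le\kappa\rho$, we get $B^*\subseteq B(c',4\kappa\rho)=B(c',\rho/50)$.
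\end{proof}

\appendix
\section{Missing Proofs}\label{app:std}

\begin{proof}[Proof of Lemma~\ref{lem:session}]
Rescale so that $c=0$ and $\rho=1$, and let $r\le1$ be the rescaled value of $r_0$. Then $\log(1/r)=O(\lambda)$. Put $D=2n+2$ and $k=\dim\cP_D-1$. Identify a functional with $\pE1=1$ with its $k$ nonconstant moments.

Run the central-cut ellipsoid method from the ball of radius $\sqrt k$. Given a polynomial $P$ and the center $\pE$, keep the halfspace $\{\Lambda:\Lambda[P]\ge\pE P\}$. If the center is not a pseudoexpectation, an eigenvector gives a nonzero polynomial $q^2$ or $q^2(1-\norm\ell^2)$ on which it is nonpositive, and we cut with that. Otherwise we propose the center. The session closes after $T$ cuts, or on a constant answer, which cannot be valid.

Suppose that $B^*\subseteq B(0,1)$ and all answers are valid. Then every cut keeps the convex hull $\mathcal K$ of the moment vectors of the points of $B^*$.

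By Markov's inequality for balls (due to Kellogg), a polynomial $P$ of degree at most $D$ satisfies $\sup_{B^*}\norm{\nabla P}\le(D^2/r)\sup_{B^*}|P|$. Iterating this and expanding at $\hat\ell$ bounds the norm of the coefficient vector of $P$ by $(k+1)(2D^2/r)^D\sup_{B^*}|P|$. So $\mathcal K$ has width at least $w=(k+1)^{-1}(r/2D^2)^D$ in every direction. By John's theorem it contains a ball of radius $w/(2k)$.

Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2k+2)}$. So for a suitable $T=O(k^2\log(k/w))\le d^{O(n)}\lambda$, the $T$-th cut is never reached.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Fix $n$, $a$ and one of the two types of function in $\mathcal F$. Take as parameters a threshold $v$, the vector $\ell$, and the moments of degree at most $2n-2$ of the functionals $\pE_b[\norm{\xi_b}^2\,\cdot\,]$. There are $p=d^{O(n)}$ parameters. After multiplying by $Z(x)>0$, the condition $f(x)>v$ is a single polynomial inequality of degree $O(n^2)$ in $x$ and the parameters.

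A class defined by one inequality of degree $D$ with $p$ real parameters has VC dimension $O(p\log 2D)$ \cite{GJ95}. Apply the VC theorem and a union bound over the $O(n_0^2)$ classes. With $d^{O(n_0)}/\delta^2=d^{O(1/\beta)}/\eps^2$ samples, with probability $0.995$, both samples estimate every probability $\Pr_\cD[f>v]$ within $\delta$. Integrate over $v\in[0,K]$.
\end{proof}

\section{Hardness without Unlabelled Samples}\label{app:hard}

A random $k$-clause consists of $k$ distinct variables, chosen uniformly from $v$ variables, with uniform signs. The following is the usual sparse noisy parity assumption; see \cite{Ale03,Dan16} for closely related forms.

\begin{hypothesis}\label{hyp}
Fix $\gamma\in(0,1/2)$ and a sufficiently large constant $k$. Given $v^{k/4}$ random $k$-clauses, no $\poly(v)$-time algorithm distinguishes the following labellings with constant advantage.
\begin{itemize}
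\item \emph{Planted:} each label is the XOR of the clause under one hidden uniform assignment, flipped independently with probability $\gamma$.
\item \emph{Null:} the labels are independent uniform bits.
\end{itemize}
\end{hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose such an algorithm exists for some $C\ge1$. Choose $K=2^h>200C$ and $\gamma=1/(100h)$. Let $w\in\{\pm1\}^v$ be the hidden assignment.

\emph{Encoding.} The sum of the $\pm1$ values of the literals of a random clause is $O_h(\sqrt k)$ in absolute value with probability at least $1-\gamma$. On this range the XOR is a polynomial of degree $O_h(\sqrt k)$ in the sum, by interpolation \cite{Dan16}. Let $\Phi\in\{\pm1\}^{d_0}$ list the multilinear monomials of $w$ up to this degree, so that $d_0=v^{O_h(\sqrt k)}$. The interpolating polynomial equals $\langle\Phi,z\rangle$ for a vector $z$ computed from the clause alone.

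Take $h$ clauses, with vectors $z_0,\dots,z_{h-1}$ and labels $b_0,\dots,b_{h-1}\in\{0,1\}$. Put $z=\sum_j2^jz_j$ and $a=\sum_j2^jb_j$. In both cases $a$ is uniform on $\{0,\dots,K-1\}$. In the planted case, $a=\langle\Phi,z\rangle$ with probability at least $1-2\gamma h=0.98$.

Pick $j^*\in[d_0]$ uniformly, once. From each group of $h$ clauses and fresh $g,g'\sim N(0,I_{d_0})$, form the following example in dimension $d=2d_0$:
\[ X=(d_0z+g,\ g'),\qquad y=\big(a+\lfloor Kg'_{j^*}/100\rfloor\big)\bmod K . \]
The law of $X$ is $(1,0)$-smooth, and it can be sampled without knowing $w$ or $j^*$.

Run the algorithm, enforcing its bounds on time and list size. Accept if the last $d_0$ coordinates of some list element are within $C$ of $Ke_{j^*}/100$. This uses at most $hd^C\le v^{k/4}$ clauses when $k$ is large.

\emph{Planted case.} Let $\hat\ell=(\Phi/d_0,\ Ke_{j^*}/100)$. The reduction modulo $K$ changes the label with probability at most $1/100+1/K\le0.02$. Also $|\langle\Phi,g\rangle|\le d_0$ except with probability $1/d_0\le0.01$. So the event $|y-\hat\ell(X)|\le2$ has probability at least $0.95$.

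Let the inliers be the examples for which this event holds, and let $\cD$ be the law of $X$ conditioned on it. Then $\cD$ is within $1/20$ of the law of $X$. Given the set of inliers, their covariates are i.i.d.\ from $\cD$. By Markov's inequality, at least half of the examples are inliers with probability at least $0.9$. Moreover $\lambda=O(\log d)$ with probability $1-o(1)$. So we accept with probability at least $0.81-o(1)$.

\emph{Null case.} The labels $y$ are uniform and independent of the covariates and of $j^*$. So the list is independent of $j^*$. The vectors $Ke_j/100$ are more than $2C$ apart, so we accept with probability at most $(d/4)/d_0=1/2$. This contradicts Hypothesis~\ref{hyp}.
\end{proof}

\end{document}
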